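\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\guar}{\mathit{guar}}
\newcommand{\EV}{\mathit{EV}}
\newcommand{\OEV}{\mathit{OEV}}

\title{Egalitarianism of Truthful or Envy-Free Random Assignment: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Aziz, Chen, Filos-Ratsikas, Mackenzie and Mattei proved that a truthful-in-expectation or envy-free assignment mechanism for $n$ agents with additive utilities can guarantee only an $O(n^{-1/5})$ fraction of the optimal egalitarian value. We prove both statements with one short averaging argument, which needs no lemma and gives the stronger bound $4/\lfloor n^{1/3}\rfloor$. Separately, we show that the exponent $1/3$ is optimal for each of the two classes when utilities are nonnegative and, as in the original model, objects may be left unallocated.
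\end{abstract}

\section{Introduction}

We study how much the worst-off agent must lose when a random assignment mechanism is required to be truthful or envy-free. There are $n$ agents with nonnegative additive utilities over a set of objects, and no money changes hands. The \emph{egalitarian value} of an allocation is the largest $\lambda$ such that every agent obtains, in expectation, a $\lambda$ fraction of her value for the whole set. The guarantee $\guar(J)$ of a mechanism $J$ is the worst-case ratio between the egalitarian value it achieves and the optimal one.

The main result of Aziz et al.~\cite[Theorems 3 and 4]{ACFMM} is that $\guar(J)=O(n^{-1/5})$ whenever $J$ is truthful-in-expectation or envy-free. Their proof for truthful mechanisms first reduces to anonymous mechanisms. It then builds a profile with three classes of agents, of sizes $n_1$, $n_1^2$ and $n_1^{5/2}$, and ends with a case distinction. They conjectured that the right bound for truthful mechanisms is $O(n^{-1})$, and asked whether the bound for envy-free mechanisms can be improved.

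\subsection{Our contributions}

Our main contribution is a simpler proof of their result, in a stronger form.

\begin{itemize}
\item For every $n$ and every mechanism $J$ that is truthful-in-expectation or envy-free: $\guar(J)\le 4/\lfloor n^{1/3}\rfloor$ (Theorem~\ref{thm:main}).
\end{itemize}

The proof places the agents in $k^2$ groups of size $k$ and picks a random leader in each group. A good allocation gives each leader half of her group's object, whereas the mechanism can give her only $1/k$ of it on average. Adding up the leaders' utilities finishes the argument.

Two further results, which are not used in that proof, show that a more elaborate instance could gain only a constant factor.

\begin{itemize}
\item For $n\ge 2$ there is a truthful-in-expectation mechanism, which leaves objects unallocated with positive probability, with $\guar(J)\ge n^{-1/3}/36$ (Theorem~\ref{thm:tie}).
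\item There is an envy-free mechanism with $\guar(J)\ge n^{-1/3}/2$ (Theorem~\ref{thm:ef}).
\end{itemize}

The model of~\cite{ACFMM} permits unallocated objects, so in that model the best guarantee is $\Theta(n^{-1/3})$ for each class. In particular, the conjectured $O(n^{-1})$ bound fails for truthfulness in expectation.

\subsection{Related work}

The closest work is~\cite{ACFMM}, which contains the only earlier proof of the $O(n^{-1/5})$ bounds that we know. Our instance is a pruned and rescaled version of theirs. The idea of limiting an agent's share of an object through several agents who want only that object is also theirs. They use an anonymity reduction of the kind found in Guo and Conitzer~\cite{GC} and Filos-Ratsikas et al.~\cite{FFZ}. We instead compare a group of identical agents directly with its unilateral deviations. This is a standard device; Babaioff and Frosh~\cite{BF} give a recent application to maximin shares. Aziz et al.\ also prove $O(n^{-1})$ bounds for ordinal and for SD envy-free mechanisms, which we do not revisit.

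The egalitarian cost of fairness is linear in $n$ in some neighbouring models. Aumann and Dombb~\cite{AD} showed this for envy-free cake division with connected pieces, and Celine et al.~\cite{CDK} for envy-freeness up to one indivisible good.

Our truthful mechanism builds on the partial allocation mechanism of Cole, Gkatzelis and Goel~\cite{CGG}. Our envy-free mechanism uses the market equilibrium of Eisenberg and Gale~\cite{EG}, applied to the bundles of an optimal allocation. In a related step for utilitarian welfare, Celine et al.~\cite[Lemma 4.2]{CKSV} obtain envy-freeness by maximizing Nash welfare over a set of allocations chosen to contain a given benchmark.

\section{Preliminaries}

We use the model of~\cite{ACFMM}. Let $N=\{1,\dots,n\}$ be the agents and $O$ a finite set of objects. Agent $i$ has a value $v_i(o)\ge 0$ for each object $o$, and these values are not all zero. The egalitarian value is unaffected by rescaling an agent's values, so we normalize $\sum_{o}v_i(o)=1$. The profiles in our upper bound are already normalized, and our mechanisms begin by normalizing the reports.

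An \emph{allocation} $p$ gives object $o$ to agent $i$ with probability $p(i)(o)\ge 0$, subject to $\sum_i p(i)(o)\le 1$. Thus an object may stay unallocated, and an agent may receive several objects. We write $\mathcal P$ for the set of allocations and $p(i)$ for the bundle of agent $i$. Her utility for a bundle $a\in\mathbb R_{\ge0}^O$ is $u_i(a)=\sum_o v_i(o)a(o)$. The all-ones bundle $\mathbf 1$ has utility $1$ for every agent.

A \emph{mechanism} $J$ maps each profile $v=(v_1,\dots,v_n)$ to an allocation $J(v)$. It is \emph{envy-free} if $p=J(v)$ always satisfies $u_i(p(i))\ge u_i(p(j))$ for all $i,j$. It is \emph{truthful-in-expectation} if, whatever the others report, no agent can raise her true utility by misreporting. We measure performance as follows.

\begin{itemize}
\item The \emph{egalitarian value} of $p$ is $\EV(p,v)=\min_i u_i(p(i))$.
\item The \emph{optimal egalitarian value} is $\OEV(v)=\max_{p\in\mathcal P}\EV(p,v)\in[1/n,1]$.
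\item The \emph{guarantee} of $J$ is $\guar(J)=\inf_v \EV(J(v),v)/\OEV(v)$, where the infimum is over all instances with $n$ agents.
\end{itemize}

\section{Theoretical Results}

We begin with the main theorem.

\begin{theorem}\label{thm:main}
For any mechanism $J$ that is truthful-in-expectation or envy-free, $\guar(J)\le 4/\lfloor n^{1/3}\rfloor$.
\end{theorem}

\begin{proof}
Let $k=\lfloor n^{1/3}\rfloor$ and form $k^2$ groups of $k$ agents. There is an object $o_g$ for each group $g$, and one common object $o^*$. Each leftover agent values only a private object of her own. Choose a \emph{leader} in each group, uniformly and independently, and let $v$ be the following profile.
\begin{itemize}
\item The leader of group $g$ values $o_g$ at $1/k$ and $o^*$ at $1-1/k$.
\item The other members of group $g$ value only $o_g$.
\end{itemize}
We always have $\OEV(v)\ge 1/(2k)$: give half of $o_g$ to the leader and $1/(2k)$ of it to each other member, and give the leftover agents their objects.

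Let $x_g$ be the leader's share of $o_g$ in $J(v)$. Then $\mathbb E[x_g]\le 1/k$, for the following reasons.
\begin{itemize}
\item If $J$ is envy-free, all $k$ members of the group get at least $x_g$ of $o_g$.
\item If $J$ is truthful-in-expectation, fix the leaders of the other groups. Let $q_i$ be member $i$'s share of $o_g$ when all $k$ members value only $o_g$. She cannot increase this share by posing as the leader, so $x_g\le q_i$ when $i$ is the leader. The $k$ numbers $q_i$ sum to at most $1$.
\end{itemize}

The $k^2$ leaders have total utility at most $1+\sum_g x_g/k$, where the $1$ accounts for $o^*$. This quantity has expectation at most $2$. So for some choice of leaders, some leader has utility at most $2/k^2$, which is at most $(4/k)\,\OEV(v)$. \qed
\end{proof}

Since $4/\lfloor n^{1/3}\rfloor\le 8n^{-1/3}\le 8n^{-1/5}$, Theorems 3 and 4 of~\cite{ACFMM} follow. The instance has $O(n^{2/3})$ objects, and any number of worthless objects can be added to it.

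The smaller instance also explains the better exponent. With $k=\sqrt{n_1}$, the profile of~\cite{ACFMM} has an extra class of $k^2$ agents who want only the common object. Its optimum is about $1/k^2$, and it uses $k^4$ groups to force a loss of order $k$. Without that class the optimum can be kept at order $1/k$, and $k^2$ groups force the same loss.

\medskip
The rest of this section shows that Theorem~\ref{thm:main} is tight up to a constant factor. Put $c=n^{-1/3}$. Given a profile $v$, let $\lambda=\OEV(v)$ and let $p^*$ be an allocation that attains it. Both mechanisms first find bundles that leave at most $c^2n/\lambda=1/(c\lambda)$ agents with utility much below $c\lambda$. These agents are few enough that each can be given a share of order $c\lambda$ of every object.

In the next proof, the factors $f_i$, the bound $f_i\ge 1/e$ and their role in truthfulness are due to Cole et al.~\cite{CGG}. We repeat their short arguments because our feasible set is different. What we add is a second, capped copy of the objects and a fallback bundle.

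\begin{theorem}\label{thm:tie}
For $n\ge2$ there is a truthful-in-expectation mechanism $J$, which leaves objects unallocated with positive probability, such that $\guar(J)\ge n^{-1/3}/36$.
\end{theorem}

\begin{proof}
Consider the compact convex set
\[
Q=\{x+y : x,y\in\mathcal P,\ \text{every entry of $y$ is at most } c\}.
\]
It contains $\mathcal P$ and does not depend on the reports. Choose $z=x+y\in Q$ maximizing $\prod_i u_i(z(i))$, and let $w_i=u_i(z(i))>0$. Writing $v_{-i}$ for the instance without agent $i$, define
\[
M_i=\max_{z'\in Q}\prod_{j\ne i}u_j(z'(j)),\qquad
f_i=\frac{\prod_{j\ne i}w_j}{M_i}\le 1,\qquad
t_i=\frac{c\cdot\OEV(v_{-i})}{12}.
\]
The mechanism gives agent $i$ the bundle $\frac13 f_i\,z(i)$ if $f_iw_i\ge t_i$, and the fallback bundle $\frac13 t_i\mathbf 1$ otherwise.

\smallskip\noindent\emph{Truthfulness.}
Neither $M_i$ nor $t_i$ depends on the report of agent $i$. Suppose that a misreport leads to $z'\in Q$. Her true utility is then either $t_i/3$ or
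\[
\frac{\prod_{j\in N}u_j(z'(j))}{3M_i}\le\frac{\prod_{j\in N}w_j}{3M_i}=\frac{f_iw_i}{3}.
\]
Reporting truthfully gives her $\max\{f_iw_i,t_i\}/3$.

\smallskip\noindent\emph{Guarantee.}
We have $\lambda\le\OEV(v_{-i})\le2\lambda$. The first inequality is immediate. For the second, give agent $i$ half of every object and give the others half of an optimal allocation for $v_{-i}$. Hence $c\lambda/12\le t_i\le c\lambda/6$, and every agent gets utility at least $t_i/3\ge c\lambda/36$.

\smallskip\noindent\emph{Feasibility.}
At $z$, the derivative of the sum of the logarithms of the utilities in the direction $z'-z$ is nonpositive for each $z'\in Q$. That is,
\begin{equation}\label{eq:foc}
\sum_{i\in N}\frac{u_i(z'(i))}{w_i}\le n\qquad\text{for all } z'\in Q.
\end{equation}
We apply this three times. First, let $z'$ attain $M_i$. Using $s\le e^{s-1}$, we get
\[
\frac1{f_i}=\prod_{j\ne i}\frac{u_j(z'(j))}{w_j}\le e^{\,n-(n-1)}<3 .
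\]
An agent who receives the fallback bundle therefore has $w_i<3t_i\le c\lambda/2$, so she belongs to $B=\{i: w_i<c\lambda/2\}$.

Second, taking $z'=p^*$ gives $\sum_i 1/w_i\le n/\lambda$.

Third, let $y'(i)=c\,p^*(i)$ for $i\in B$ and $y'(i)=(1-c)\,y(i)$ for $i\notin B$. Then $y'$ is an allocation with entries at most $c$, so $x+y'\in Q$. We have $u_i(y(i))\le w_i$ and $u_i(y(i))\le c$ for all $i$. Thus (\ref{eq:foc}) yields
\[
0\ge\sum_{i\in N}\frac{u_i(y'(i))-u_i(y(i))}{w_i}
\ge\sum_{i\in B}\frac{c\lambda-w_i}{w_i}-\sum_{i\notin B}\frac{c^2}{w_i}
\ge |B|-\frac{c^2n}{\lambda}.
\]
So $|B|\le 1/(c\lambda)$. As $z$ uses at most two units of each object, the mechanism allocates each object with total probability at most $\frac13(2+|B|\,c\lambda/6)<1$. \qed
\end{proof}

For envy-freeness we use the existence of equilibrium in linear markets~\cite{EG}, in the following form. Let $(a_{ij})$ be a nonnegative $n\times n$ matrix with a positive entry in every row and every column. Then there are prices $\pi_j>0$ and payments $b_{ij}\ge0$ such that $\sum_j b_{ij}=1$ for all $i$, $\sum_i b_{ij}=\pi_j$ for all $j$, and $b_{ij}>0$ only if $j$ maximizes $a_{ij}/\pi_j$ in row $i$.

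\begin{theorem}\label{thm:ef}
There is an envy-free mechanism $J$ such that $\guar(J)\ge n^{-1/3}/2$.
\end{theorem}

\begin{proof}
Treat the bundles of $p^*$ as the goods of a market, with $a_{ij}=u_i(p^*(j))\le1$. Since $a_{ii}\ge\lambda>0$, prices and payments as above exist, and $\sum_j\pi_j=n$. Put
\[
z(i)=\sum_j\frac{b_{ij}}{\pi_j}\,p^*(j),\qquad w_i=\max_j\frac{a_{ij}}{\pi_j}\ge\frac{\lambda}{\pi_i}.
\]
Then $z$ is an allocation, and $u_i(z(h))\le w_i$ for every agent $h$, with equality for $h=i$. If $b_{ij}>0$, then $\lambda/\pi_i\le w_i\le 1/\pi_j$, so $\pi_j\le\pi_i/\lambda$. Therefore
\[
\sum_i\Big(\frac{\lambda}{w_i}\Big)^2\le\sum_j\pi_j^2=\sum_{i,j}b_{ij}\pi_j\le\sum_{i,j}b_{ij}\frac{\pi_i}{\lambda}=\frac n\lambda .
\]
It follows that at most $c^2n/\lambda=1/(c\lambda)$ agents have $w_i<c\lambda$. Give each of them $\frac12c\lambda\mathbf 1$, and give every other agent $i$ the bundle $\frac12z(i)$. Each of these two sets of agents uses at most half of any object. Agent $i$ obtains utility $\frac12\max\{w_i,c\lambda\}$ and values no assigned bundle more than that. The allocation is thus envy-free and has egalitarian value at least $c\lambda/2$. \qed
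\end{proof}

Dividing the unallocated probability equally among all agents preserves envy-freeness. Hence Theorem~\ref{thm:ef} also holds when every object must be allocated. Aziz et al.~\cite{ACFMM} define the mechanism OEEF, which returns an envy-free allocation of largest egalitarian value. Theorems~\ref{thm:main} and~\ref{thm:ef} determine the order of its guarantee.

\begin{corollary}
$\guar(\mathrm{OEEF})=\Theta(n^{-1/3})$.
\end{corollary}

\section{Conclusion}

A random choice of leaders in $k^2$ groups of size $k$ bounds the egalitarian guarantee of both truthful-in-expectation and envy-free mechanisms. In the model of~\cite{ACFMM}, the resulting order $n^{-1/3}$ is optimal for each class. Our truthful mechanism discards probability and is only shown to be truthful in expectation. We leave open whether the conjectured $O(n^{-1})$ bound holds for truthful mechanisms that must allocate every object, or for mechanisms that are truthful for every outcome of their random choices.

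\begin{thebibliography}{9}

\bibitem{AD}
Y.~Aumann and Y.~Dombb. The efficiency of fair division with connected pieces. In \emph{Proc.\ WINE}, 2010.

\bibitem{ACFMM}
H.~Aziz, J.~Chen, A.~Filos-Ratsikas, S.~Mackenzie and N.~Mattei. Egalitarianism of random assignment mechanisms. arXiv:1507.06827, 2015.

\bibitem{BF}
M.~Babaioff and G.~Frosh. On the limitations of truthful maximin share approximation. arXiv:2611.41740, 2026.

\bibitem{CDK}
K.~F. Celine, M.~A. Dzulfikar and I.~A. Koswara. Egalitarian price of fairness for indivisible goods. arXiv:2402.16145, 2024.

\bibitem{CKSV}
K.~F. Celine, J.~Koh Jin Keat, W.~Suksompong and A.~A. Voudouris. The price of fairness for cake cutting with entitlements. arXiv:2612.44728.

\bibitem{CGG}
R.~Cole, V.~Gkatzelis and G.~Goel. Mechanism design for fair division: allocating divisible items without payments. In \emph{Proc.\ ACM EC}, 2013. arXiv:1212.1522.

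\bibitem{EG}
E.~Eisenberg and D.~Gale. Consensus of subjective probabilities: the pari-mutuel method. \emph{Annals of Mathematical Statistics}, 30(1):165--168, 1959.

\bibitem{FFZ}
A.~Filos-Ratsikas, S.~K.~S. Frederiksen and J.~Zhang. Social welfare in one-sided matchings: random priority and beyond. In \emph{Proc.\ SAGT}, 2014. arXiv:1403.1508.

\bibitem{GC}
M.~Guo and V.~Conitzer. Strategy-proof allocation of multiple items between two agents without payments or priors. In \emph{Proc.\ AAMAS}, 2010.

\end{thebibliography}

\end{document}
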